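\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\Rd}{{\mathbb R^d}}
\newcommand{\Act}{\mathbb U}
\newcommand{\Exp}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\Wl}{\mathcal W_{\mathrm{loc}}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\fL}{\mathfrak L}
\newcommand{\D}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

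\begin{document}
\title[Linear Robustness Bounds for Controlled Diffusions]
{Linear Robustness Bounds for Optimal Control of Nondegenerate Diffusions with Control-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A feedback policy is computed from the HJB equation of an approximate diffusion model and is run on the true system. Pradhan and Y\"uksel showed, for nondegenerate diffusions controlled through the drift, that the resulting loss vanishes as the models converge. We bound this loss linearly in the model error. The control may also enter the diffusion matrix, drifts and bounded running costs need only be measurable in the state, and the approximate diffusion matrix, though continuous, is subject to no modulus of continuity. For bounded, uniformly elliptic models with a uniformly continuous true diffusion matrix, the discounted loss is at most a constant times the uniformly local $L^d$ norm of the error ($d\ge2$). The linear order is optimal, and no exponent below $d$ works for all ellipticity ratios. Under local assumptions we obtain localized or weighted bounds for the discounted cost, for the ergodic cost under a Lyapunov or a near-monotonicity condition, and, with $C^2$ terminal costs, for the exit time cost and (in $L^{d+1}$) the finite horizon cost. The main step shows that the approximate value function coincides, outside a small set, with a function satisfying uniform $W^{2,q}$ bounds. A planar example shows that under near-monotonicity, local convergence of the models and tightness of invariant measures do not imply robustness.
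\end{abstract}
\maketitle

\section{Introduction}
The model from which a controller is computed is seldom the one that governs the system, and it matters how much this discrepancy costs. In this article we estimate that cost for controlled nondegenerate diffusions in $\Rd$, under the discounted, ergodic, finite horizon and exit time criteria. For background we refer to \cite{Kr80,ABG}.

To be more specific, let a model be a triple $(a,b,c)$ made of a diffusion matrix, a drift and a running cost, each depending on the state $x$ and the action $\zeta$. The designer solves the Hamilton--Jacobi--Bellman (HJB) equation of another model $(\hat a,\hat b,\hat c)$, and obtains a value $\hat V$ and a minimizing selector $\hat v$. Let $V$ be the true optimal value and $\cJ^{\hat v}$ the true cost of $\hat v$. We wish to bound $|\hat V-V|$ (continuity) and $\cJ^{\hat v}-V$ (robustness) in terms of
\begin{equation}\label{Delta}
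\Delta(x):=\max_{\zeta}\bigl(|a-\hat a|+|b-\hat b|+|c-\hat c|\bigr)(x,\zeta).
\end{equation}

This notion of robustness was developed in discrete time in \cite{KY,KRY}. For diffusions, the closest work is that of Pradhan and Y\"uksel \cite{PY}, whose questions we take up. They consider locally Lipschitz coefficients and an uncontrolled diffusion matrix, and show by compactness that both errors tend to zero when the coefficients converge almost everywhere. No rate is obtained, and controlled diffusion matrices are set aside in \cite[Remark~2.1]{PY}. The theory has since been extended to near-Brownian noise \cite{PSY} and to regime switching \cite{PR}. On the quantitative side, finite horizon bounds on the loss appear in \cite{GL}. Reisinger and Zhang \cite{RZ} allow controlled noise and prove a Lipschitz bound on the loss for a \emph{regularized} exit time problem with finitely many actions, with perturbations measured in H\"older norms. Continuous dependence estimates for HJB equations, such as \cite{JK,Ma}, concern the value rather than the loss, and use supremum norms and regular coefficients.

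Two difficulties arise in our setting. First, when the control enters the noise, the closed loop system has a merely measurable diffusion matrix. Its law need not be unique, and the cost of a fixed policy need not depend continuously on the coefficients \cite{Na}. Second, the arguments of \cite{PY} rest on a $W^{2,q}$ bound for $\hat V$ that is uniform over the approximate models. Given such a bound, a linear estimate would follow directly from It\^o's formula and Krylov's inequality. But the constant in that bound depends on the modulus of continuity of $\hat a$, which is not controlled by almost everywhere convergence or by an integral norm of $\Delta$. Ellipticity alone controls only a small power of the Hessian \cite{Lin}.

\medskip
\noindent{\bf Contributions and main results.}
Throughout, the two models have continuous diffusion matrices and bounded costs, and they share local ellipticity, local boundedness and growth constants. No constant below depends on the modulus of continuity of $\hat a$, and the bounds hold for every weak solution of the closed loop equation.
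\begin{itemize}
\item \emph{Discounted cost} (Theorem~\ref{Tdisc}). If the coefficients are bounded and uniformly elliptic, $a$ is uniformly continuous and $d\ge2$, then
\[
|\hat V-V|+(\cJ^{\hat v}-V)\le C\sup_{y\in\Rd}\|\Delta\|_{L^d(B_1(y))}.
\]
The order is optimal, and so is the exponent $d$ if all ellipticity ratios are allowed (Section~\ref{Sex}). A localized bound holds under the local assumptions alone. It contains \cite[Theorems~3.3 and~3.4]{PY}, in the sense of Remark~\ref{Rcomp}.
\item \emph{Ergodic cost.} Under a Lyapunov condition common to both models we prove a weighted linear bound, and convergence whenever $\Delta\to0$ locally in measure (Theorem~\ref{Tlyap}). If both costs are near-monotone outside a fixed ball, we prove a weighted linear bound with no stability or tightness hypothesis (Theorem~\ref{Tnm}). In that case local convergence is not enough, even with tightness: Theorem~\ref{Tcounter} is a counterexample to \cite[Theorems~4.3 and~4.5]{PY}.
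\item \emph{Finite horizon and exit time costs} (Theorems~\ref{Tfin} and~\ref{Texit}). We obtain the analogous bounds in $L^{d+1}$ and $L^d$, respectively. Here the terminal cost is assumed to be $C^2$ with bounded derivatives, which is more than \cite{PY} asks.
\end{itemize}

All the bounds come from Proposition~\ref{Pcoin}. We solve an equation for the \emph{true} model with a bounded forcing term that pushes the solution toward $\hat V$. This solution has uniform $W^{2,q}$ bounds, and we show that it \emph{equals} $\hat V$ outside a small set. Where the two functions agree so do their Hessians, and there $\hat v$ remains a minimizer. Modifying a function on a small set is the idea behind Lipschitz truncation \cite{AF}. Related approximations for nondivergence equations occur in \cite{Ca89,Kr12}, and the quadratic barrier in Lemma~\ref{Lpos} is the one that gives nondegeneracy in the obstacle problem \cite{Ca98}. We have not found Proposition~\ref{Pcoin} in the literature.

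Section~\ref{Sprob} gives the setting and Section~\ref{Skey} the analytic estimates. The four criteria are treated in Sections~\ref{Sdisc}--\ref{Sexit}, and sharpness in Section~\ref{Sex}.

\section{Description of the problem}\label{Sprob}
Let $\Act$ be a compact metric space and let $d\ge2$. A model consists of functions $a,b,c$ on $\Rd\times\Act$ with values in the symmetric matrices, $\Rd$ and $\RR$. We write $B_r(y)$ for an open ball, $B_r=B_r(0)$, and $|\cdot|$ for the Euclidean norm of vectors and matrices. We assume the following.
\begin{itemize}
\item[(A1)] $a$ is continuous; $b$ and $c$ are Borel in $x$ and continuous in $\zeta$; and $0\le c\le M$, where $M>0$.
\item[(A2)] For each $R$ there is $\Lambda_R\geq1$ with $\Lambda_R^{-1}I\le a\le\Lambda_RI$ and $|b|\le\Lambda_R$ on $B_R\times\Act$.
\item[(A3)] $\langle b(x,\zeta),x\rangle^++\Tr a(x,\zeta)\le C_0(1+|x|^2)$.
\end{itemize}
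Functions of $\zeta$ are extended to probability measures on $\Act$ by integration. An \emph{admissible control} consists of a filtered probability space carrying a Wiener process $W$, a progressively measurable process $U$ with values in the probability measures on $\Act$, and an adapted solution of
\begin{equation}\label{SDE}
\D X_t=b(X_t,U_t)\,\D t+\sqrt{2a(X_t,U_t)}\,\D W_t,\qquad X_0=x.
\end{equation}
The generator is $\cL_\zeta u=\Tr(a(\cdot,\zeta)\nabla^2u)+b(\cdot,\zeta)\cdot\nabla u$. Let $\tau_R$ be the exit time from $B_R$, and put $\omega_R(x)=(1+|x|^2)/(1+R^2)$ and $\omega_\infty=0$. By (A3), $\cL_\zeta(1+|x|^2)^\gamma\le2\gamma C_0(1+|x|^2)^\gamma$ for $0<\gamma\le1$. Hence, for $|x|<R$ and $\alpha,T>0$,
\begin{equation}\label{tail}
\Exp\, e^{-\alpha\tau_R}\le\omega_R(x)^{\gamma_\alpha},\qquad
\mathbb P(\tau_R\le T)\le e^{2C_0T}\omega_R(x),\qquad \gamma_\alpha:=\min\{1,\alpha/(2C_0)\}.
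\end{equation}
A \emph{Markov policy} is a Borel map $v$ used as $U_t=v(X_t)$ or $U_t=v(t,X_t)$. The closed loop equation has a weak solution, by \cite[Theorem~2.6.1]{Kr80} and the usual truncation based on \eqref{tail}. We do not assume that it is unique.

\subsection{Cost criteria}
We consider the discounted, ergodic, finite horizon and exit time costs
\begin{gather*}
\cJ_\alpha^U(x)=\Exp\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,\D t,\qquad
\cE^U(x)=\limsup_{T\to\infty}\frac1T\Exp\int_0^Tc(X_t,U_t)\,\D t,\\
\cJ_T^U(x)=\Exp\Bigl[\int_0^Tc(X_t,U_t)\,\D t+H(X_T)\Bigr],\qquad
\cJ_e^U(x)=\Exp\Bigl[\int_0^{\tau}Z_t\,c(X_t,U_t)\,\D t+Z_\tau\, g(X_\tau)\Bigr].
\end{gather*}
Here $H\in C_b^2(\Rd)$, $\tau$ is the exit time from a bounded $C^{1,1}$ domain $O$, $g\in C^2(\bar O)$, and $Z_t=\exp(-\int_0^t\lambda(X_s,U_s)\D s)$ with $0\le\lambda\in C(\bar O\times\Act)$. The infima over admissible controls are denoted by $V_\alpha(x)$, $\rho^*$, $V_T(x)$ and $V_e(x)$; for $\rho^*$ the infimum is also over $x$. The cost of a Markov policy $v$, written $\cJ^v_\alpha$, $\cE^v$, and so on, is the \emph{supremum} of the costs of all weak solutions of its closed loop equation.

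\subsection{Approximating models}
Objects belonging to the approximating model carry a hat.
\begin{itemize}
\item[(A4)] $(\hat a,\hat b,\hat c)$ satisfies (A1)--(A3) with the same $M$, $\Lambda_R$ and $C_0$.
\end{itemize}
Assumptions (A1)--(A4) are in force throughout. Some conclusions simplify under the following global condition, which is used only where it is named.
\begin{itemize}
\item[(G)] $\Lambda_R$ does not depend on $R$, and $a$ is uniformly continuous.
\end{itemize}

\subsection{Continuity and robustness problems}
With $\Delta$ as in \eqref{Delta}, set
\[
\delta_p(y):=\|\Delta\|_{L^p(B_8(y))}.
\]
For each criterion, $\hat v$ will be any Markov policy attaining the minimum almost everywhere in the HJB equation of the approximating model. Such selectors exist by measurable selection, and we will see that they are optimal for that model. We estimate the sum of the error in the optimal value and the true loss of $\hat v$.

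\begin{remark}\label{Rcomp}
Consider a sequence of models satisfying (A4), with errors $\Delta_n$. These are locally uniformly bounded, so if $\Delta_n\to0$ in measure on every ball, then the corresponding $\delta_p$ tend to zero locally uniformly for all $p<\infty$. This is the case under \cite[(A5)]{PY}, since continuous convergence on the compact set $\Act$ is uniform convergence. We read the constants in \cite[(A5)(iii)]{PY} as independent of $n$, as the proofs there do. In that setting, the selectors for the discounted and ergodic criteria are exactly the optimal stationary Markov policies \cite[Theorems~3.2, 4.2 and~4.7]{PY}.
\end{remark}

\subsection*{Notation}
Stationary and time-dependent equations are treated together, according to the following table, in which $D\subset\Rd$ is open and bounded.
\[
\begin{array}{l|c|c|c|c|c|c}
&z&Q=Q(D)&\partial'Q&\cA_\zeta&m&\nu\\ \hline
\text{stationary}&x&D&\partial D&\cL_\zeta&d&d\\
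\text{time-dependent}&(t,x)&(0,T)\times D&(\{T\}\times\bar D)\cup([0,T]\times\partial D)&\partial_t+\cL_\zeta&d+1&d+2
\end{array}
\]
Terms involving $t$ are omitted in the stationary case.
\begin{itemize}
\item $Q_r(y)=Q(B_r(y))$. Further, $\dist(z,z')=\max\{|x-x'|,|t-t'|^{1/2}\}$, and $P_r(z)$ is the open ball for this metric. Its measure is proportional to $r^\nu$.
\item $[u]=|\partial_tu|+|\nabla u|+|\nabla^2u|$. The Sobolev space $\cW^q(Q)$ has norm $\|u\|_{L^q}+\|[u]\|_{L^q}$, and $\cW(Q)=\bigcap_{q<\infty}\cW^q(Q)$. We write $u\in\Wl$ if $u\in\cW(Q_R(0))$ for every $R$. The It\^o--Krylov formula \cite[Theorem~2.10.1]{Kr80} applies to such functions.
\item $\fL_\Lambda$ is the class of operators $\partial_t+\Tr(A\nabla^2)+B\cdot\nabla$ with measurable coefficients such that $\Lambda^{-1}I\le A\le\Lambda I$ and $|B|\le\Lambda$.
\item $C$ denotes constants and $\Gamma$ locally bounded functions on $\Rd$, which may change from line to line. They depend only on $d$, the constants in (A1)--(A3), the local moduli of continuity of the \emph{true} matrix $a$, and the data of the criterion. In Section~\ref{Serg} they may also depend on the data in (A5) or (A6). They never depend otherwise on the approximating model.
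\end{itemize}

\section{Analysis of the approximate HJB equation}\label{Skey}
\subsection{Known estimates}
We use three facts from the theory of nondivergence equations.

\smallskip\noindent
(F1) \emph{The Aleksandrov--Krylov maximum principle} (\cite[Section~9.1]{GT}, \cite[Chapter~VII]{Li}). Let $D$ lie in a ball of radius $r\le r_0$, and let the time interval of $Q$ have length at most $r^2$. Let $\cA\in\fL_\Lambda$ and $w\in\cW^m(Q)\cap C(\bar Q)$. If $w\le0$ on $\partial'Q$ and $\cA w\ge-f$ a.e.\ on $\{w>0\}$, then $\sup w\le C(d,\Lambda,r_0)\,r^{2-\nu/m}\|f\|_{L^m(Q)}$.

\smallskip\noindent
(F2) \emph{Its refinement} (\cite{FS,Es,Cab}, and \cite{CKS} in the time-dependent case). Let $D$ be a bounded $C^{1,1}$ domain. There are $s\in(1,m)$ and $C$, depending only on $d$, $\Lambda$ and $Q$ (up to translation), such that $\sup w\le C\|f\|_{L^s(Q)}$ whenever $\cA\in\fL_\Lambda$, $w\in\cW(Q)$, $\cA w\ge-f$ a.e.\ and $w\le0$ on $\partial'Q$.

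\smallskip\noindent
(F3) \emph{Solvability of Bellman equations} \cite[Theorems~1.1, 1.2 and Remark~1.3]{DKL}. Let $D$ be a bounded $C^{1,1}$ domain, let $q>m$, and let $a,b$ satisfy (A1) and (A2). Let $k$ and $\lambda$ be measurable in $z$ and continuous in $\zeta$, with $\lambda\ge0$ bounded and $\bar k:=\max_\zeta|k|\in L^q(Q)$. For $g\in\cW^q(Q)$, the problem
\begin{equation}\label{Bell}
\min_\zeta\,[\cA_\zeta u-\lambda u+k]=0\ \text{ in }Q,\qquad u=g\ \text{ on }\partial'Q
\end{equation}
has a unique solution in $\cW^q(Q)$, and $\|u\|_{\cW^q}\le C_q(\|\bar k\|_{L^q}+\|g\|_{\cW^q})$. The constant depends on the modulus of continuity of $a$. The usual cutoff argument (see \cite[(2.10)]{DKL}) gives, for $D'\Subset D$, the local estimate
\begin{equation}\label{local}
\|u\|_{\cW^q(Q(D'))}\le C_q\bigl(\sup\nolimits_Q|u|+\|\bar k\|_{L^q(Q)}+\|u(T,\cdot)\|_{C^2(\bar D)}\bigr).
\end{equation}

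Suppose that solutions $u_j$ of the equation in \eqref{Bell}, with free terms $k_j$, are bounded in $\cW^q(Q)$, and that $u_j\to u$ and $k_j\to k$ uniformly. Then $u$ solves the limit equation: compare $u_j$, using (F1), with the solution that has the boundary values of $u$. Together with \eqref{local}, this lets us pass to the limit along a subsequence in any locally bounded sequence of solutions. For the approximating model, (F3) is used only to construct solutions.

\subsection{A coincidence estimate}
In this subsection $Q=Q(D)$ with $D$ a bounded $C^{1,1}$ domain.

\begin{lemma}\label{Lpos}
There are $\kappa>0$ and $C$, depending only on $d$ and $\Lambda$, with the following property. Let $\cA\in\fL_\Lambda$, $K>0$, $f\ge0$ and $w\in\cW(Q)$. Suppose that
\[
w\le\kappa K/9\ \text{ in }Q,\qquad \cA w\ge K-f\ \text{ a.e.\ on }\{w>0\}.
\]
Let $S$ be the set of $z\in Q$ such that $w(z)>0$ and $w\le0$ on $\partial'Q\cap P_1(z)$. Then
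\[
|S|\le C\int_Q(f/K)^m,\qquad w\le CK\Bigl(\int_Q(f/K)^m\Bigr)^{2/\nu}\ \text{ on }S.
\]
\end{lemma}

\begin{proof}
We may assume $K=1$. Put $\kappa=1/(4+8d\Lambda+8\Lambda)$. Fix $z_0\in S$, and let $\mu(r)$ be the maximum of $w$ over $\{z\in\bar Q:\dist(z,z_0)\le r\}$. Since $\mu$ is nondecreasing and $0<\mu\le\kappa/9$, there is a largest $r$ with $\mu(r)\ge\kappa r^2$, and $0<r\le1/3$. In particular $\mu(2r)<4\kappa r^2$. Choose $z_1=(t_1,x_1)\in\bar Q$ with $\dist(z_1,z_0)\le r$ and $w(z_1)\ge\kappa r^2$. By the definition of $S$, $z_1\notin\partial'Q$. Set
\[
Q^*=Q\cap\bigl((t_1,t_1+r^2)\times B_r(x_1)\bigr),\qquad p(z)=|x-x_1|^2+t-t_1,\qquad w^*=w-4\kappa p.
\]
Every point of $\partial'Q^*$ is within distance $2r<1$ of $z_0$, and either lies in $\partial'Q$ or has $p\ge r^2$. So $w^*\le0$ on $\partial'Q^*$. In $Q^*$ we have $p\ge0$ and $4\kappa\cA p\le1$, so $\cA w^*\ge-f$ a.e.\ on $\{w^*>0\}$. As $z_1\in\overline{Q^*}$, (F1) gives $\kappa r^2\le Cr^{2-\nu/m}\|f\|_{L^m(Q^*)}$, whence
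\begin{equation}\label{mass}
r^\nu\le C\int_{Q\cap P_{2r}(z_0)}f^m.
\end{equation}
The balls $P_{2r}(z_0)$, $z_0\in S$, cover $S$. By Vitali's lemma there is a disjoint subfamily whose fivefold enlargements still cover $S$. Summing \eqref{mass} over it gives the first bound. The second follows from \eqref{mass} and $w(z_0)\le4\kappa r^2$.
\end{proof}

\begin{proposition}\label{Pcoin}
Let $\hat u\in\cW(Q)$, $g\in C^2(\bar D)$ and $N>0$ satisfy
\[
\bigl|\min_\zeta\hat\cA_\zeta\hat u\bigr|\le N\ \text{ a.e.},\qquad \osc_Q\hat u+\sup_Q|\hat u-g|+\sup_D\,[g]\le N.
\]
Put $Q'=\{z\in Q:\hat u=g\text{ on }\partial'Q\cap P_1(z)\}$ and $\delta=\|\Delta\|_{L^m(D)}$. Then there is $\tilde u\in\cW(Q)$ such that, for every $q>m$,
\begin{equation}\label{coin}
\|\tilde u-g\|_{\cW^q(Q)}\le C_qN,\qquad
|Q'\cap\{\tilde u\ne\hat u\}|\le C_q\,\delta^{m(1-m/q)},\qquad
\sup_{Q'}|\tilde u-\hat u|\le CN\delta.
\end{equation}
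The constants depend only on $q$, $d$, $M$, the shape of $Q$, and the bounds in {\rm(A2)} and the modulus of continuity of $a$ near $\bar D$.
\end{proposition}

\begin{proof}
Write $\Phi[u]=\min_\zeta\cA_\zeta u$ and $\hat\Phi[u]=\min_\zeta\hat\cA_\zeta u$. Let $K=18N/\kappa$, with $\kappa$ from Lemma~\ref{Lpos}. For $\eta>0$ let $\beta_\eta(\xi)=\max\{-1,\min\{1,\xi/\eta\}\}$, and consider
\begin{equation}\label{pen}
\Phi[u_\eta]=(K+N)\,\beta_\eta(u_\eta-\hat u)\ \text{ in }Q,\qquad u_\eta=g\ \text{ on }\partial'Q.
\end{equation}
Freezing the unknown on the right-hand side and solving by (F3) defines a map of $C(\bar Q)$ into itself. This map is continuous by (F1), and its range is bounded in $\cW^q(Q)$, hence relatively compact. Schauder's theorem gives a solution of \eqref{pen}. By (F3) applied to $u_\eta-g$,
\begin{equation}\label{unif}
\|u_\eta-g\|_{\cW^q(Q)}\le C_qN\qquad\text{for all }q>m\text{ and }\eta>0.
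\end{equation}
Let $J$ be the smallest closed interval containing the ranges of $\hat u$ and $g$; its length is at most $2N$. We have $\Phi[u_\eta]\ge0$ where $u_\eta>\max J$, and $\Phi[u_\eta]\le0$ where $u_\eta<\min J$. By (F1), $u_\eta$ takes values in $J$. Thus $|u_\eta-\hat u|\le2N=\kappa K/9$.

Put $f=\Delta\cdot[u_\eta]$, so that $|\hat\Phi[u_\eta]-\Phi[u_\eta]|\le f$. First let $w=u_\eta-\hat u-\eta$, and let $\zeta(z)$ be a measurable minimizer in $\hat\Phi[\hat u]$. On $\{w>0\}$ we have $\Phi[u_\eta]=K+N$, and so
\[
\hat\cA_{\zeta(z)}w\ge\hat\Phi[u_\eta]-\hat\Phi[\hat u]\ge K-f.
\]
Next let $w=\hat u-u_\eta-\eta$, and let $\zeta(z)$ be a measurable minimizer in $\hat\Phi[u_\eta]$. On $\{w>0\}$ we have $\Phi[u_\eta]=-K-N$, and so
\[
\hat\cA_{\zeta(z)}w\ge\hat\Phi[\hat u]-\hat\Phi[u_\eta]\ge K-f.
\]
Lemma~\ref{Lpos} therefore applies to both functions. Since $\Delta$ is bounded on $D$, H\"older's inequality and \eqref{unif} give
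\[
\int_Q(f/K)^m\le C_q\Bigl(\int_D\Delta^{mq/(q-m)}\Bigr)^{1-m/q}\le C_q\,\delta^{m(1-m/q)}.
\]
Consequently
\[
|Q'\cap\{|u_\eta-\hat u|>\eta\}|\le C_q\,\delta^{m(1-m/q)},\qquad
\sup_{Q'}|u_\eta-\hat u|\le\eta+C_qN\delta^{\frac{2m}\nu(1-\frac mq)}.
\]
As $2m/\nu\ge4/3$, the last exponent is at least $1$ for $q=4m$; also $\delta\le C$. By \eqref{unif}, along a sequence $\eta\downarrow0$ the functions $u_\eta$ converge to some $\tilde u$, uniformly and weakly in every $\cW^q(Q)$. If $\tilde u(z)\ne\hat u(z)$, then eventually $|u_\eta(z)-\hat u(z)|>\eta$. So \eqref{coin} follows from Fatou's lemma.
\end{proof}

\subsection{Sub- and supersolutions for the true model}
Let $Y=d^{-1/2}\mathbb Z^d$, so that the balls $B_1(y)$, $y\in Y$, cover $\Rd$. Let $s(y)<m$ be the exponent in (F2) for $Q_4(y)$ and $\Lambda=\Lambda_{|y|+4}$. The next lemma turns an error that is small in $L^s$ into one that is small pointwise.

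\begin{lemma}\label{Lcorr}
Let $f\ge0$ belong to $L^q(Q_R(0))$ for all finite $q$ and $R$. There is $\psi\in\Wl$ such that, a.e.\ and for all $\zeta$,
\[
0\le\psi\le\eps_f,\qquad \max\{\cA_\zeta\psi,\hat\cA_\zeta\psi\}\le-f+\eps_f,\qquad
\eps_f(x):=\Gamma(x)\max_{y\in Y\cap B_3(x)}\|f\|_{L^{s(y)}(Q_1(y))}.
\]
Here $\Gamma$ does not depend on $f$, and it is constant under {\rm(G)}.
\end{lemma}

\begin{proof}
Fix $y\in Y$, and let $\Lambda=\Lambda_{|y|+4}$ and $f_y=f\mathbf 1_{Q_1(y)}$. The pointwise maximum of $\cA\phi$ over $\cA\in\fL_\Lambda$ is a Bellman operator with constant coefficients. By (F3), applied to $-\phi$, there is $\phi\in\cW(Q_4(y))$ vanishing on $\partial'Q_4(y)$ with $\max_{\cA\in\fL_\Lambda}\cA\phi=-f_y$. By (F1) and (F2), $0\le\phi\le C\|f_y\|_{L^{s(y)}}$. The equation is homogeneous for $1<|x-y|<4$, so \eqref{local} and Sobolev embedding give the same bound for $|\nabla\phi|$ on $2\le|x-y|\le3$.

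Take $\chi\in C_c^\infty(B_3)$ with $0\le\chi\le1$ and $\chi=1$ on $B_2$, and let $\psi_y=\chi(\cdot-y)\phi$. By the product rule, for every $\cA\in\fL_\Lambda$,
\[
\cA\psi_y\le-f_y+C\|f_y\|_{L^{s(y)}}\mathbf 1_{Q_3(y)}.
\]
The locally finite sum $\psi=\sum_y\psi_y$ has the required properties.
\end{proof}

All four HJB equations can be written in the following form. Let $\ell(z,\zeta)$ be measurable in $z$ and continuous in $\zeta$, and let $N_0\ge1+M+\sup|\ell|$. Suppose that $\hat u$ and the Markov policy $\hat v$ satisfy
\begin{equation}\label{HJB}
\min_\zeta\bigl[\hat\cA_\zeta\hat u+(\hat c-\ell)(\cdot,\zeta)\bigr]=\hat\cA_{\hat v}\hat u+(\hat c-\ell)(\cdot,\hat v)=0\quad\text{a.e.}
\end{equation}
We look for functions $u^\pm$ such that, a.e.\ and for all $\zeta$,
\begin{equation}\label{subsup}
|u^\pm-\hat u|\le\eps,\qquad
\cA_{\hat v}u^++(c-\ell)(\cdot,\hat v)\le\eps,\qquad
\cA_\zeta u^-+(c-\ell)(\cdot,\zeta)\ge-\eps.
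\end{equation}

\begin{theorem}\label{Tkey}
\leavevmode
\begin{itemize}
\item[(i)] Let $\hat u\in\Wl$ satisfy \eqref{HJB} on the whole space. In the time-dependent case, assume $\hat u(T,\cdot)=H\in C^2$ with $[H]\le N_0$. Then there are $u^\pm\in\Wl$ satisfying \eqref{subsup} with
\[
\eps(x)=\Gamma(x)\Bigl(N_0+\osc_{Q_8(x)}\hat u\Bigr)\delta_m(x).
\]
Under {\rm(G)}, $\Gamma$ is constant.
\item[(ii)] In the stationary case, let $\hat u\in\cW(O)$ satisfy \eqref{HJB} in $O$, with $\hat u=g$ on $\partial O$ and $\sup|\hat u|+\|g\|_{C^2}\le N_0$. Then there are $u^\pm\in\cW(O)$ satisfying \eqref{subsup} in $O$ with $\eps=CN_0\|\Delta\|_{L^d(O)}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{HJB}, $|\min_\zeta\hat\cA_\zeta\hat u|\le N_0$. For $y\in Y$, apply Proposition~\ref{Pcoin} on $Q_3(y)$, with $g\equiv\hat u(y)$ in the stationary case and $g=H$ in the time-dependent case. In both cases $Q'\supset Q_1(y)$. Call the resulting function $\tilde u_y$. Let $(\chi_y)_{y\in Y}$ be a smooth partition of unity made of translates of one function, with $\chi_y$ supported in $B_1(y)$. Put
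\[
\bar u=\sum_y\chi_y\tilde u_y,\qquad E=\{\bar u\ne\hat u\}.
\]
Fix $y\in Y$, and write $N=N_0+\osc_{Q_5(y)}\hat u$ and $\delta=\|\Delta\|_{L^m(B_5(y))}$. Only indices $y'$ with $|y'-y|<2$ contribute to $\bar u$ on $Q_1(y)$, and for these $Q_3(y')\subset Q_5(y)$. When differentiating the sum we may subtract from every $\tilde u_{y'}$ one fixed value of $\hat u$ on $Q_1(y)$. Thus \eqref{coin} gives, with constants depending on $y$,
\[
\|[\bar u]\|_{L^q(Q_1(y))}\le C_qN,\qquad|E\cap Q_1(y)|\le C_q\,\delta^{m(1-m/q)},\qquad\sup_{Q_1(y)}|\bar u-\hat u|\le CN\delta.
\]

The derivatives of a Sobolev function vanish a.e.\ on its level sets, so $[\bar u-\hat u]=0$ a.e.\ outside $E$. There $\cA_\zeta\bar u+c$ differs from $\hat\cA_\zeta\hat u+\hat c$ by at most $\Delta\cdot(1+[\bar u])$. On $E$ we use $|\cA_\zeta\bar u+c-\ell|\le\Gamma[\bar u]+N_0$. Hence, by \eqref{HJB},
\begin{equation}\label{res}
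\cA_{\hat v}\bar u+(c-\ell)(\cdot,\hat v)\le f,\qquad \cA_\zeta\bar u+(c-\ell)(\cdot,\zeta)\ge-f,
\end{equation}
where $f:=\Delta\cdot(1+[\bar u])+(\Gamma[\bar u]+N_0)\mathbf 1_E$. Since $s=s(y)<m$, we can fix $q$ so large that
\[
\frac1m+\frac1q\le\frac1s\qquad\text{and}\qquad m\Bigl(1-\frac mq\Bigr)\Bigl(\frac1s-\frac1q\Bigr)\ge1.
\]
H\"older's inequality and $\delta\le C$ then yield
\begin{equation}\label{ressmall}
\|f\|_{L^s(Q_1(y))}\le CN\delta+CN|E\cap Q_1(y)|^{1/s-1/q}\le CN\delta.
\end{equation}
Take $\psi$ from Lemma~\ref{Lcorr} and set $u^\pm=\bar u\pm\psi$. Since $B_5(y)\subset B_8(x)$ for $|x-y|<3$, we obtain \eqref{subsup}. Under (G), none of the constants or exponents depends on $y$.

(ii) Apply Proposition~\ref{Pcoin} with $D=O$. Now $Q'=O$, and we take $\bar u=\tilde u$. As above, \eqref{res} and \eqref{ressmall} hold on $O$, with the exponent $s$ that (F2) provides for $O$. Let $\psi$ solve $\max_{\cA\in\fL_\Lambda}\cA\psi=-f$ in $O$ with zero boundary values, where $\Lambda$ is the constant in (A2) for a ball containing $O$. Then $0\le\psi\le C\|f\|_{L^s(O)}$, and $u^\pm=\bar u\pm\psi$ satisfy \eqref{subsup}.
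\end{proof}

\section{Analysis of discounted cost}\label{Sdisc}
We begin with the standard characterization of the value. Like the other statements made for the approximating model, it applies to the true model as well.

\begin{lemma}\label{Ldisc}
$\hat V_\alpha$ is the unique bounded solution in $\Wl$ of
\begin{equation}\label{HJBd}
\min_\zeta\,[\hat\cL_\zeta\hat V_\alpha+\hat c(\cdot,\zeta)]=\alpha\hat V_\alpha,
\end{equation}
and every minimizing selector is optimal for the approximating model.
\end{lemma}

\begin{proof}
By (F3) and (F1), the equation has a solution in $B_R$ with zero boundary values, and it takes values in $[0,M/\alpha]$. Letting $R\to\infty$ along a subsequence gives a bounded solution in $\Wl$. Apply the It\^o--Krylov formula to any bounded solution up to $\tau_R$, and let $R\to\infty$ using \eqref{tail}. This shows that the solution is at most the cost of any admissible control, with equality for every weak solution under a minimizing selector.
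\end{proof}

\begin{theorem}\label{Tdisc}
Assume {\rm(A1)--(A4)}, and let $\hat v$ be a minimizing selector of \eqref{HJBd}. For $|x|<R\le\infty$,
\begin{equation}\label{discloc}
|\hat V_\alpha(x)-V_\alpha(x)|+\cJ_\alpha^{\hat v}(x)-V_\alpha(x)\le\sup_{|y|\le R}\Gamma(y)\delta_d(y)+\frac{3M}\alpha\,\omega_R(x)^{\gamma_\alpha}.
\end{equation}
In particular, the left-hand side tends to zero locally uniformly if $\Delta\to0$ in measure on every ball. Under {\rm(G)} it is at most $C\sup_y\delta_d(y)$ for all $x$.
\end{theorem}

\begin{proof}
It suffices to treat $R<\infty$. Apply Theorem~\ref{Tkey}(i) with $\hat u=\hat V_\alpha$ and $\ell=\alpha\hat V_\alpha$. Since $0\le\hat V_\alpha\le M/\alpha$, we have $\eps\le\Gamma\delta_d$. Let $\eps_R=\sup_{\bar B_R}\eps$. On $B_R$,
\[
\cL_{\hat v}u^+-\alpha u^++c(\cdot,\hat v)\le(1+\alpha)\eps_R,\qquad
\cL_\zeta u^--\alpha u^-+c(\cdot,\zeta)\ge-(1+\alpha)\eps_R.
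\]
By the It\^o--Krylov formula in the true model, the quantity
\[
\Exp\Bigl[\int_0^{\tau_R}e^{-\alpha t}c(X_t,U_t)\,\D t+e^{-\alpha\tau_R}\hat V_\alpha(X_{\tau_R})\Bigr]-\hat V_\alpha(x)
\]
is at least $-(3+1/\alpha)\eps_R$ for every admissible control, and at most $(3+1/\alpha)\eps_R$ for every weak solution under $\hat v$. The expectation differs from $\cJ^U_\alpha(x)$ by at most $(M/\alpha)\Exp e^{-\alpha\tau_R}$. With $e=(3+1/\alpha)\eps_R+(M/\alpha)\omega_R(x)^{\gamma_\alpha}$, \eqref{tail} gives
\begin{equation}\label{sandwich}
\hat V_\alpha(x)-e\le V_\alpha(x)\le\cJ_\alpha^{\hat v}(x)\le\hat V_\alpha(x)+e.
\end{equation}
So the left-hand side of \eqref{discloc} is at most $3e$. For the convergence statement, use Remark~\ref{Rcomp} with $R$ fixed, and then let $R\to\infty$.
\end{proof}

\section{Analysis of ergodic cost}\label{Serg}
The HJB equation is now
\begin{equation}\label{HJBe}
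\min_\zeta\,[\hat\cL_\zeta\hat u+\hat c(\cdot,\zeta)]=\hat\rho^*.
\end{equation}
We use three tools. The first is the verification principle: for $w\in\Wl$ and $\rho\in\RR$,
\begin{equation}\label{ver}
\begin{aligned}
&\inf w>-\infty\ \text{ and }\ \cL_vw+c(\cdot,v)\le\rho&&\Longrightarrow\quad\cE^v\le\rho,\\
&\sup w<\infty\ \text{ and }\ \cL_\zeta w+c(\cdot,\zeta)\ge\rho\ \text{ for all }\zeta&&\Longrightarrow\quad\rho^*\ge\rho.
\end{aligned}
\end{equation}
It follows from the It\^o--Krylov formula at time $T\wedge\tau_R$, on letting $R\to\infty$ and then $T\to\infty$.

The second is the Krylov--Safonov Harnack inequality \cite[Theorems~9.20 and~9.22]{GT}. If $w\ge0$ and $|\min_\zeta\hat\cL_\zeta w|\le M$ in $B_{2R}(y)$, then $w$ solves a linear equation with right-hand side bounded by $M$, and
\begin{equation}\label{harn}
\sup_{B_R(y)}w\le C\bigl(\inf_{B_R(y)}w+M\bigr),\qquad C=C(d,R,\Lambda_{|y|+2R}).
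\end{equation}
The bound $|\min_\zeta\hat\cL_\zeta w|\le M$ holds for $\hat V_\alpha$ and for all solutions of \eqref{HJBe}.

The third is a smoothed minimum. Fix a concave $\Psi\in C^2(\RR)$ with $\Psi'=1$ on $(-\infty,-1]$ and $\Psi=0$ on $[0,\infty)$. Then $w=w_2+\Psi(w_1-w_2)$ differs from $\min\{w_1,w_2\}$ by a bounded amount, and
\begin{equation}\label{glue}
\cL_\zeta w\le\Psi'\,\cL_\zeta w_1+(1-\Psi')\,\cL_\zeta w_2,\qquad\Psi'=\Psi'(w_1-w_2)\in[0,1].
\end{equation}

\subsection{Analysis under a near-monotonicity assumption}
Fix $R_0>0$ and assume:
\begin{itemize}
\item[(A5)] For some $\eta>0$, $c\ge\rho^*+\eta$ and $\hat c\ge\hat\rho^*+\eta$ on $B_{R_0}^c\times\Act$.
\end{itemize}
The next lemma is the usual vanishing discount argument (compare \cite[Section~3.6]{ABG}).

\begin{lemma}\label{Lnm}
Under {\rm(A5)}, equation \eqref{HJBe} has a solution in $\Wl$ that is bounded below. For every such solution $\hat u$, the minimizing selectors are optimal for the approximating model, and $\hat u-\inf\hat u\le\Gamma$. Under {\rm(G)} one can take $\Gamma(x)=Ce^{C|x|}$.
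\end{lemma}

\begin{proof}
Let $\sigma$ be the hitting time of $\bar B_{R_0}$. The It\^o--Krylov formula up to $\sigma$, under a selector of \eqref{HJBd}, gives $\hat V_\alpha\ge\min\{(\hat\rho^*+\eta)/\alpha,\ \min_{\bar B_{R_0}}\hat V_\alpha\}$. By the Abelian theorem, $\limsup_{\alpha\downarrow0}\alpha\inf\hat V_\alpha\le\hat\rho^*$. So for small $\alpha$ the infimum of $\hat V_\alpha$ is attained in $\bar B_{R_0}$, and by \eqref{harn} the functions $\hat V_\alpha-\inf\hat V_\alpha$ are locally bounded uniformly in $\alpha$. A subsequential limit is a nonnegative solution of \eqref{HJBe} with some constant $\rho\le\hat\rho^*$ on the right. By \eqref{ver}, $\rho=\hat\rho^*$.

Let $\hat u$ be any solution bounded below and $\hat v$ a selector. It is optimal by \eqref{ver}. Since $\hat\cL_{\hat v}\hat u\le-\eta$ outside $B_{R_0}$, we have $\Exp\sigma<\infty$ under $\hat v$, and $\hat u(x)\ge\Exp\hat u(X_\sigma)$ by Fatou's lemma. Thus $\hat u$ attains its infimum in $\bar B_{R_0}$, and \eqref{harn} gives the bound. Under (G), iterate \eqref{harn} along a chain of unit balls.
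\end{proof}

\begin{theorem}\label{Tnm}
Assume {\rm(A1)--(A5)}. Let $\hat v$ be a minimizing selector for a solution $\hat u\in\Wl$ of \eqref{HJBe} that is bounded below. Then, for all $x$,
\begin{equation}\label{ergbound}
|\hat\rho^*-\rho^*|+\cE^{\hat v}(x)-\rho^*\le\sup_{y\in\Rd}\Gamma(y)\delta_d(y).
\end{equation}
Under {\rm(G)} one can take $\Gamma(y)=Ce^{C|y|}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{Tkey}(i) with $\ell=\hat\rho^*$. By Lemma~\ref{Lnm}, $\eps\le\Gamma\delta_d$ with $\Gamma$ as in the statement, and we may assume $\sup\eps<\infty$. Then $u^+$ is bounded below, and \eqref{ver} gives $\rho^*\le\cE^{\hat v}(x)\le\hat\rho^*+\sup\eps$.

For the other direction, let $u\ge0$ be a solution of the true ergodic equation given by Lemma~\ref{Lnm}, with selector $v$. Put $f=\Delta\cdot(1+[u])$, so that $\hat\cL_vu+\hat c(\cdot,v)\le\rho^*+f$. By \eqref{local} for the true model, Lemma~\ref{Lnm} and H\"older's inequality, $\|f\|_{L^{s(y)}(B_1(y))}\le\Gamma(y)\|\Delta\|_{L^d(B_1(y))}$. So $\eps_f\le\Gamma\delta_d$ in Lemma~\ref{Lcorr}. Applying \eqref{ver} to $u+\psi\geq0$ in the approximating model, we get $\hat\rho^*\le\rho^*+\sup\eps_f$. The two estimates together imply \eqref{ergbound}.
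\end{proof}

The bound \eqref{ergbound} involves the model error on all of $\Rd$. In \cite[Theorems~4.3 and~4.5]{PY} it is asserted that pointwise convergence of the models suffices under two further conditions. One is that the invariant measures of the designed policies are tight, in the approximating models and in the true one. The other is that the corresponding ergodic costs stay uniformly below the running cost at infinity. We show that this is not so.

\begin{theorem}\label{Tcounter}
Let $d=2$ and $\Act=[0,1]$. There are smooth models $(a,b,c)$ and $(a,b_n,c)$, $n\ge1$, satisfying {\rm(A1)--(A5)}, and a number $\tilde\rho$, with the following properties.
\begin{itemize}
\item[(i)] $a$ does not depend on the control, $b_n=b$ on $B_n\times\Act$, and $|b|+|b_n|\le C(1+|x|)$.
\item[(ii)] $c\ge\tilde\rho+1$ outside $B_2$.
\item[(iii)] The policy $\zeta\equiv1$ is optimal in every approximating model. In all the models, including the true one, it generates the same positive recurrent diffusion and has ergodic cost $\tilde\rho$.
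\item[(iv)] The true optimal value satisfies $\rho^*<\tilde\rho$.
\end{itemize}
Thus neither the optimal values nor the true costs of the designed policies converge to $\rho^*$.
\end{theorem}

\begin{proof}
We use polar coordinates $(r,\vartheta)$. Let $\chi:\RR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
\[
\cL_\zeta=(1-\chi(r))\Tr\nabla^2+\chi(r)\Bigl[(1+r^2\sin^2\vartheta)\,\partial_r^2-\partial_r+r^{-2}\partial_\vartheta^2+(1-\zeta+6\zeta\sin\vartheta)\,\partial_\vartheta\Bigr].
\]
In the polar frame $e_r,e_\vartheta$, the bracket has diffusion matrix $(1+x_2^2)\,e_r\otimes e_r+e_\vartheta\otimes e_\vartheta$ and drift $-(1+1/r)e_r+r(1-\zeta+6\zeta\sin\vartheta)e_\vartheta$. The generator $\cL^n_\zeta$ of the $n$th model is obtained by replacing $\zeta$ with $\zeta+(1-\zeta)\chi(r-n)$. So (A2), (A3) and (i) hold. Moreover $\cL_1^n=\cL_1$, and $\cL^n_\zeta=\cL_1$ for $r\ge n+2$.

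Let $u\ge0$ be smooth and radial, with $u=r$ for $r\ge1$. The function $k=\cL_\zeta u=\cL_\zeta^nu$ is smooth and bounded, does not depend on $\zeta$ or $n$, and equals $-1$ for $r\ge2$. Put
\[
\tilde\rho=\sup|k|,\qquad c_0=\tilde\rho-k,\qquad c(x,\zeta)=c_0(x)+\gamma(1-\zeta),
\]
with $\gamma>0$ to be chosen. Then (ii) holds, and $\cL^n_\zeta u+c=\tilde\rho+\gamma(1-\zeta)$ is minimized only at $\zeta=1$.

Let $F\ge0$ be smooth with $F=r^2(2+\cos\vartheta)$ for $r\ge2$. In that region
\[
\cL_1F=(2-2r)(2+\cos\vartheta)-\cos\vartheta+(2\cos\vartheta-2)\,r^2\sin^2\vartheta\le3-2r.
\]
Hence $\cL_1$ generates a positive recurrent diffusion, and $\cL^n_\zeta F\le C_n$ everywhere, for all $\zeta$. For $\theta>0$ the function $u-\theta F$ is bounded above, so by \eqref{ver} the optimal value of the $n$th model is at least $\tilde\rho-\theta C_n$. By \eqref{ver} applied to $u$, the policy $\zeta\equiv1$ costs at most $\tilde\rho$. Letting $\theta\downarrow0$ proves (iii).

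Now consider $\zeta\equiv0$ in the true model. Let $G(\vartheta)=\exp(-\frac1{16}\sin2\vartheta)$, and let $F_0\geq0$ be smooth with $F_0=r^{1/2}G$ for $r\ge2$. We have $G'/G-\frac14\sin^2\vartheta=-\frac18$ and $G''/G\le\frac14+\frac1{64}$. So for $r\ge2$,
\[
\frac{\cL_0F_0}{F_0}=-\frac18+\frac1{r^2}\Bigl(\frac{G''}G-\frac14\Bigr)-\frac1{2r}\le-\frac18.
\]
Therefore $\cL_0$ generates a positive recurrent diffusion. Its invariant probability $\pi_0$ charges every nonempty open set, by nondegeneracy. Choose $R_1\ge2$ with $F_0\ge16$ outside $B_{R_1}$, so that $\cL_0F_0+c_0\le\tilde\rho-1$ there. Choose $A$ with $u-F_0-A\le-1$ on $B_{R_1}$. The function $w=F_0+A+\Psi(u-F_0-A)$ is bounded below, and by \eqref{glue},
\[
\cL_0w+c_0\le\tilde\rho-\mathbf 1_S,\qquad S:=\{u>F_0+A\}.
\]
The open set $S$ is nonempty, since $u-F_0\to\infty$. It\^o's formula and the ergodic theorem give $\int c_0\,\D\pi_0\le\tilde\rho-\pi_0(S)$. With $\gamma=\pi_0(S)/2$, the policy $\zeta\equiv0$ has true cost at most $\tilde\rho-\gamma$. This proves (iv), and (A5) follows from (ii)--(iv).
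\end{proof}

\begin{remark}
The proof of \cite[Theorem~4.3]{PY} relies on \cite[Theorem~1.1]{Ar}. That theorem states that a solution of the ergodic HJB equation which is bounded below, and whose constant lies below the cost at infinity and equals the cost of one of its selectors, must have the optimal constant. The pair $(u,\tilde\rho)$ above contradicts this statement too. The proof in \cite{Ar} applies Dini's theorem to a decreasing family of functions of the discount rate, whose limit need not be continuous at zero.
\end{remark}

\subsection{Analysis under Lyapunov stability}
We now replace (A5) by the stability condition of \cite[(A7)]{PY}.
\begin{itemize}
\item[(A6)] There are $C_1>0$ and nonnegative functions $\cV\in C^2(\Rd)$ and $h\in C(\Rd)$, both tending to infinity as $|x|\to\infty$, such that $\max\{\cL_\zeta\cV,\hat\cL_\zeta\cV\}\le C_1-h$ for all $\zeta$.
\end{itemize}
Put $h_R=\inf_{|x|\ge R}h-C_1$, and fix $R_0$ with $h_{R_0}\ge1$. We write $u\in o(\cV)$ if $u/\cV\to0$ at infinity.

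\begin{lemma}\label{Llyap}
Under {\rm(A6)}, equation \eqref{HJBe} has a solution in $\Wl\cap o(\cV)$. For every such solution $\hat u$, the minimizing selectors are optimal for the approximating model, and
\begin{equation}\label{growth}
|\hat u-\hat u(0)|\le C_R+M\cV/h_R\quad\text{on }\Rd,\qquad\text{for all }R\ge R_0.
\end{equation}
\end{lemma}

\begin{proof}
Let $w\in\Wl\cap o(\cV)$ satisfy $|\min_\zeta\hat\cL_\zeta w|\le M$, and let $v$ attain this minimum. The functions $\pm w-M\cV/h_R$ are subsolutions for $\hat\cL_v$ outside $B_R$ and tend to $-\infty$. By the maximum principle,
\[
\min_{\bar B_R}w-M\cV/h_R\le w\le\max_{\bar B_R}w+M\cV/h_R.
\]
In particular $w-\min_{\bar B_{R_0}}w+M\sup_{B_{2R}}\cV$ is nonnegative on $B_{2R}$, and \eqref{harn} gives $\osc_{B_R}w\le C_R$. So $w$ satisfies \eqref{growth}.

This applies to $w=\hat V_\alpha$, uniformly in $\alpha$. A subsequential limit of $\hat V_\alpha-\hat V_\alpha(0)$ as $\alpha\downarrow0$ satisfies \eqref{growth}, hence lies in $o(\cV)$, and solves \eqref{HJBe} with some constant $\rho$ on the right. For any such solution $\hat u$, apply \eqref{ver} to $\hat u\pm\theta\cV$ and let $\theta\downarrow0$. This shows that $\rho=\hat\rho^*$ and that the selectors are optimal.
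\end{proof}

\begin{theorem}\label{Tlyap}
Assume {\rm(A1)--(A4)} and {\rm(A6)}. Let $\hat v$ be a minimizing selector for a solution $\hat u\in\Wl\cap o(\cV)$ of \eqref{HJBe}.
\begin{itemize}
\item[(i)] The bound \eqref{ergbound} holds for all $x$. The weight $\Gamma$ can be taken constant if {\rm(G)} holds and
\begin{equation}\label{geom}
\sup\nolimits_{B_8(y)}\cV\le C\bigl(1+\min\{\cV(y),h(y)\}\bigr)\qquad\text{for all }y.
\end{equation}
\item[(ii)] For every $\theta>0$ there are $R_\theta$ and $C_\theta$ such that, for all $x$,
\[
|\hat\rho^*-\rho^*|+\cE^{\hat v}(x)-\rho^*\le\theta+C_\theta\|\Delta\|_{L^d(B_{R_\theta})}.
\]
In particular, the left-hand side tends to zero if $\Delta\to0$ in measure on every ball.
\end{itemize}
\end{theorem}

For example, under (G), conditions (A6) and \eqref{geom} hold if the radial components of both drifts are bounded above by a negative constant outside a ball. One takes $\cV=\exp(\gamma\sqrt{1+|x|^2})$ with $\gamma>0$ small, and for $h$ a small multiple of $\cV$.

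\begin{proof}
Normalize $\hat u(0)=0$, and take $u^\pm$ and $\eps$ from Theorem~\ref{Tkey}(i) with $\ell=\hat\rho^*$.

(i) Let $\theta>\sup_y\eps(y)/(1+\min\{\cV(y),h(y)\})$. Since $\hat u\in o(\cV)$, the function $u^++2\theta\cV$ is bounded below, and
\[
\cL_{\hat v}(u^++2\theta\cV)+c(\cdot,\hat v)\le\hat\rho^*+\theta(1+h)+2\theta(C_1-h)\le\hat\rho^*+\theta(1+2C_1).
\]
The symmetric statement holds for $u^--2\theta\cV$ and all $\zeta$. By \eqref{ver}, both $\rho^*$ and $\cE^{\hat v}(x)$ lie within $\theta(1+2C_1)$ of $\hat\rho^*$. It remains to note that $\osc_{B_8(y)}\hat u\le C(1+\sup_{B_8(y)}\cV)$ by \eqref{growth}.

(ii) Choose $R_1$ with $\theta h_{R_1}\ge M$. By \eqref{growth} we can choose $A$ and then $R>R_1$, independently of the approximating model, so that
\[
|\hat u|+\theta\cV\le A-2\ \text{ on }B_{R_1},\qquad\theta\cV-|\hat u|\ge A+1\ \text{ outside }B_R.
\]
Put $\eps_0=\sup_{B_{R+1}}\eps$, so that $\eps_0\le C_\theta\|\Delta\|_{L^d(B_{R+9})}$. We may assume $\eps_0\le1$, because the quantity to be estimated is at most $2M$. Let $w_1^\pm=\pm u^\pm+2\theta\cV$ and $w_2=\theta\cV+A$. Then $w_1^\pm-w_2\le-1$ on $B_{R_1}$, and $w_1^\pm-w_2\ge0$ on $B_{R+1}\setminus B_R$. Define $w^\pm=w_2+\Psi(w_1^\pm-w_2)$ in $B_{R+1}$ and $w^\pm=w_2$ elsewhere. These functions belong to $\Wl$ and are bounded below. With $e=\eps_0+2\theta C_1$, we have in $B_{R+1}$
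\[
\cL_{\hat v}w_1^++c(\cdot,\hat v)\le\hat\rho^*+e,\qquad\cL_\zeta w_1^--c(\cdot,\zeta)\le-\hat\rho^*+e.
\]
Outside $B_{R_1}$ we have $\cL_\zeta w_2\le-M$, so $w_2$ satisfies both inequalities there. By \eqref{glue}, $w^+$ satisfies the first and $w^-$ the second on all of $\Rd$. Applying \eqref{ver} to $w^+$ and $-w^-$ gives $\hat\rho^*-e\le\rho^*\le\cE^{\hat v}(x)\le\hat\rho^*+e$. Replacing $\theta$ by $\theta/(6C_1)$ completes the proof.
\end{proof}

\section{Finite horizon cost}\label{Sfin}
Consider the equation
\begin{equation}\label{HJBf}
\partial_t\hat u+\min_\zeta\,[\hat\cL_\zeta\hat u+\hat c(\cdot,\zeta)]=0,\qquad\hat u(T,\cdot)=H\in C_b^2(\Rd).
\end{equation}
Solving it on $Q_R(0)$ with boundary values $H$ and letting $R\to\infty$, we obtain a solution $\hat u\in\Wl$ with $|\hat u|\le M_T:=MT+\sup|H|$. As in Lemma~\ref{Ldisc}, it is the only bounded solution in $\Wl$, $\hat u(0,\cdot)=\hat V_T$, and its minimizing selectors are optimal for the approximating model.

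\begin{theorem}\label{Tfin}
Assume {\rm(A1)--(A4)} and $H\in C_b^2(\Rd)$, and let $\hat v$ be a minimizing selector of \eqref{HJBf}. For $|x|<R\le\infty$,
\[
|\hat V_T(x)-V_T(x)|+\cJ_T^{\hat v}(x)-V_T(x)\le\sup_{|y|\le R}\Gamma(y)\delta_{d+1}(y)+6M_Te^{2C_0T}\omega_R(x).
\]
In particular, the left-hand side tends to zero locally uniformly if $\Delta\to0$ in measure on every ball. Under {\rm(G)} it is at most $C\sup_y\delta_{d+1}(y)$ for all $x$.
\end{theorem}

\begin{proof}
Use the time-dependent case of Theorem~\ref{Tkey}(i) with $\ell=0$. Then $\eps\le\Gamma\delta_{d+1}$. For $R<\infty$ put $\eps_R=\sup_{\bar B_R}\eps$ and $\sigma=T\wedge\tau_R$. By the It\^o--Krylov formula for $u^\pm$,
\[
\Exp\Bigl[\int_0^\sigma c(X_t,U_t)\,\D t+\hat u(\sigma,X_\sigma)\Bigr]-\hat V_T(x)
\]
is at least $-(2+T)\eps_R$ for every admissible control, and at most $(2+T)\eps_R$ under $\hat v$. The expectation differs from $\cJ_T^U(x)$ by at most $2M_T\mathbb P(\tau_R\le T)$. We conclude from \eqref{tail} as in \eqref{sandwich}.
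\end{proof}

\section{Control up to an exit time}\label{Sexit}
In either model $\Exp\tau\le C$ for all admissible controls, as one sees by applying It\^o's formula to $e^{\gamma x_1}$ with $\gamma$ large. By (F3) and the It\^o--Krylov formula, $\hat V_e$ is the solution in $\cW(O)$ of
\begin{equation}\label{HJBx}
\min_\zeta\,[\hat\cL_\zeta\hat V_e-\lambda(\cdot,\zeta)\hat V_e+\hat c(\cdot,\zeta)]=0\ \text{ in }O,\qquad\hat V_e=g\ \text{ on }\partial O.
\end{equation}
Its minimizing selectors are optimal for the approximating model, and $|\hat V_e|\le C$.

\begin{theorem}\label{Texit}
Assume {\rm(A1)--(A4)}. Let $O$ be a bounded $C^{1,1}$ domain, let $g\in C^2(\bar O)$, and let $\hat v$ be a minimizing selector of \eqref{HJBx}. Then, for all $x\in\bar O$,
\[
|\hat V_e(x)-V_e(x)|+\cJ_e^{\hat v}(x)-V_e(x)\le C\|\Delta\|_{L^d(O)}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{Tkey}(ii) with $\ell=\lambda\hat V_e$ gives $u^\pm$ and $\eps=C\|\Delta\|_{L^d(O)}$ such that $|u^\pm-\hat V_e|\le\eps$ on $\bar O$ and
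\[
\cL_{\hat v}u^+-\lambda(\cdot,\hat v)u^++c(\cdot,\hat v)\le C\eps,\qquad
\cL_\zeta u^--\lambda(\cdot,\zeta)u^-+c(\cdot,\zeta)\ge-C\eps.
\]
Apply the It\^o--Krylov formula to $Z_tu^\pm(X_t)$ up to $\tau$. Since $\Exp\tau\le C$, we obtain $\hat V_e-C\eps\le V_e\le\cJ_e^{\hat v}\le\hat V_e+C\eps$.
\end{proof}

\section{Examples on sharpness}\label{Sex}
\begin{example}[The linear order]
Let $\Act=[0,1]$, $a=\hat a=I$, $b=\hat b=0$, $c=\zeta$ and $\hat c=|\zeta-\eta|+\eta$, where $0<\eta<1/2$. Then $\Delta\equiv2\eta$, and $\hat v\equiv\eta$ is the only selector. Hence $\hat V_\alpha-V_\alpha=\cJ_\alpha^{\hat v}-V_\alpha=\eta/\alpha$. So neither error in Theorem~\ref{Tdisc} is $o(\sup\delta_d)$ in general, even for a fixed true model.
\end{example}

\begin{example}[The exponent $d$]
We use the radial operator of Gilbarg--Serrin and Pucci, which is the classical example for the sharpness of (F1). Let $1\le p<d$, and choose $\Lambda$ so large that $d':=1+(d-1)/\Lambda<d/p$. Let $\Act=S^{d-1}\times\{0,1\}$, with elements $(\xi,j)$, and for $0<\eta<1$ put
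\[
a=\hat a=I+(\Lambda-1)\,\xi\otimes\xi,\qquad b=\hat b=0,\qquad c=1+j,\qquad\hat c=1+j-2j\mathbf 1_{B_\eta}.
\]
Then (G) holds, $V_\alpha=1/\alpha$, and $\|\Delta\|_{L^p(\Rd)}=C\eta^{d/p}$. Every selector $\hat v$ uses $j=\mathbf 1_{B_\eta}(x)$ a.e.\ and is optimal for $\hat c$. The two models have the same dynamics, so
\[
\cJ^{\hat v}_\alpha(0)-V_\alpha(0)=V_\alpha(0)-\hat V_\alpha(0)=\sup_U\Exp\int_0^\infty e^{-\alpha t}\mathbf 1_{B_\eta}(X_t)\,\D t.
\]
Under the policy $\xi=x/|x|$, the process $|X_t|^2/(2\Lambda)$ is a squared Bessel process of dimension $d'$ started at $0$. Thus $\mathbb P(|X_t|<\eta)\ge C^{-1}\eta^{d'}$ for $1\le t\le2$. The ratio of either error to $\|\Delta\|_{L^p}$ therefore tends to infinity as $\eta\downarrow0$.
\end{example}

\begin{remark}
For $d\ge3$, continuity of the true matrix $a$ cannot be weakened to measurability. Nadirashvili \cite{Na} constructed two uniformly elliptic sequences of smooth matrices with the same a.e.\ limit, for which the solutions of one Dirichlet problem have different limits. So the exit time values need not converge, even without control.
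\end{remark}

\section{Conclusion}
For nondegenerate diffusions with control in the drift and in the noise, we bounded the loss of a policy computed from an approximate HJB equation linearly by integral norms of the model error, weighted or localized where needed. Of the two diffusion matrices, only the true one enters the constants through its modulus of continuity. We have not determined the best weight in Theorem~\ref{Tnm}, nor whether $d+1$ can be lowered to $d$ in Theorem~\ref{Tfin}. Rates for terminal costs that are less regular than $C^2$ are also left open.

\end{document}
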